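# The Size of Branch-and-Price Trees for Random Knapsack Problems with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the enumeration scheme of Furini, Monaci and Traversi for the knapsack problem with setups can be improved by better branching on random instances. Our instances have $m\to\infty$ classes of $k$ items, with $m\le k/\ln^2k$ and $n=mk$. The data are continuous, the setups are fixed fractions of the class totals, and the capacity is random, in a range where the relaxation leaves a constant fraction of the classes unused.

For uncorrelated items, the smallest tree that branches on one class at a time has size $\exp\Theta(\min\{m,k^{1/4}\})$ in probability, even if ordinary knapsack problems are solved for free. We find the leading term of the exponent and show that the existing depth-first scheme attains it. For strongly correlated items with setups above a small threshold, the size is $\exp\Theta(\min\{m,(mn)^{1/4}\})$. In both cases, disjunctions and cuts on $r$ classes reduce the exponent by a factor of at most $O(r)$. For uncorrelated items, one disjunction on the number of used classes reduces the tree to $O(m)$ nodes in probability.

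*Keywords:* Knapsack Problems, Branch-and-Price, Lower Bounds, Probabilistic Analysis.

## 1. Introduction

In the *Knapsack Problem* (KP), items with profits $p_j$ and weights $w_j$ compete for a capacity $C$. In the *Knapsack Problem with Setups* (KPS), the items are divided into classes $K_1,\dots,K_m$, and using class $i$ costs $f_i$ units of profit and $s_i$ units of capacity. Once the classes are chosen, what remains is a KP.

A branch-and-bound algorithm for KPS was given in [17], and dynamic programs in [4, 16]. Furini, Monaci and Traversi [10] combined fast relaxations, one of them solved by column generation, with depth-first branching on the classes and an exact KP solver. Their method is very fast with at most ten classes, even with 200000 items. On large strongly correlated instances with twenty or more classes, it is overtaken by the method of Della Croce, Salassa and Scatamacchia [6], which treats each possible number of used classes separately. This raises the question of whether a better branching rule or incumbent could remove the slowdown.

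Exponential lower bounds for branch-and-bound go back to Jeroslow [13], whose items are identical, and Chvátal [5], whose random coefficients are exponentially large. Jeroslow's bound was extended to sparse disjunctions in [1], and general disjunctions were treated in [8]. Knapsack instances that are hard for variable branching but easy for one dense disjunction were constructed in [14].

For uniformly random packing programs with a fixed number of constraints, including KP, variable branching gives polynomial trees with good probability [7]. See [3] for extensions, and the discussion in [7] for Frieze's negative result on the asymmetric travelling salesman problem. Recently, [9] proved a quasi-polynomial upper bound for branch-and-price on random two-stage packing programs. We know of no earlier probabilistic analysis of tree size for KPS.

**Paper Contributions.** We study a continuous version of the generators in [6, 10], under assumptions (A1)–(A3) of Section 2.3.

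- We find the order of the exponent of the smallest single-class branching tree, for uncorrelated and for strongly correlated items (Theorem 2). For uncorrelated items the size peaks at $\exp\Theta(n^{1/5})$, although KP is easy for the same items. For strongly correlated items it is exponential in $m$ up to $m=n^{1/3}$.
- We find the leading term of the exponent for uncorrelated items, and for strongly correlated items when $m=o(n^{1/3})$ (Theorem 3). In these cases, no single-class branching rule, node order or primal heuristic improves the leading term achieved by the scheme of [10].
- For uncorrelated items, one disjunction of the kind used in [6] gives $O(m)$ nodes in probability (Theorem 4).

The exponent $k^{1/4}$ has a simple origin. Rounding the fractional class displaces a weight of order $k$. The other classes absorb it at a loss of order $k/m$. Large classes resemble one another, so their reduced costs are only about $\sqrt k/m$ apart. The class sets that the bound cannot separate then correspond to integer partitions of size up to order $\sqrt k$, and there are $\exp\Theta(k^{1/4})$ of these.

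Section 2 defines the trees and the instances, and Section 3 analyses the relaxation. Section 4 reduces tree size to counting, Section 5 derives the main theorems, and Section 6 treats the dense disjunction. The basic probability estimates are proved in the Appendix.

## 2. Enumeration schemes and random instances

### 2.1. Relaxations

Let $R=\{(x,y):0\le x_j\le y_i\le1 \text{ for all } i \text{ and } j\in K_i\}$. The optimal value of KPS is

$$z^*=\max\Big\{\sum_jp_jx_j-\sum_if_iy_i:\ \sum_jw_jx_j+\sum_is_iy_i\le C,\ (x,y)\in R\text{ binary}\Big\}.$$

Dropping integrality gives the relaxation LP1 of [10]. Their strongest relaxation, LP3, has a column for every subset of a class that fits in the knapsack. In our instances every class fits entirely, with probability $1-o(1)$. Since $R$ is a product of integral polytopes, one per class, LP3 and LP1 then coincide, also after fixing $y$ variables (cf. [10, Observation 6]).

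For $\lambda\ge0$, define

$$G_i(\lambda)=\sum_{j\in K_i}(p_j-\lambda w_j)^+-f_i-\lambda s_i,\qquad W_i(\lambda)=s_i+\sum_{j\in K_i:\,p_j>\lambda w_j}w_j .$$

The function $G_i$ is convex, with right derivative $-W_i$. Its unique zero $\rho_i$ is the best profit-to-weight ratio of a subset of $K_i$, setups included. This is the ratio of the *cumulative item* of [10]. Every feasible point of LP1 satisfies

$$\operatorname{profit}(x,y)\le\lambda C+\sum_iy_iG_i(\lambda).\tag{1}$$

### 2.2. Trees

We write DF for the scheme of [10, Section 4] with the bound LP1 or LP3. It sorts the classes by decreasing $\rho_i$ and branches depth-first on the first unfixed $y_i$, trying the value 1 first. A node is discarded if its bound does not exceed the incumbent. Whenever the relaxation at a surviving node has integral $y$, the corresponding KP is solved. Let $T_{\rm DF}$ be the number of nodes. We do not analyse the Martello–Toth correction to LP1 or the dynamic program of [10].

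Our lower bounds apply to a much wider family of trees.

**Definition 1.** *In an $r$-tree, each node has a convex region, and the root has region $R$. An internal node chooses at most $r$ classes and finitely many convex sets, defined by constraints on the variables of those classes, that together contain all feasible solutions of KPS. The regions of its children are the intersections of its region with these sets. At each leaf, either*

1. *no point of the region satisfies the capacity constraint and has profit above $z^*$, or*
2. *all binary points of the region have the same $y$.*

*We denote by $T_r$ the least number of leaves of an $r$-tree.*

Thus $z^*$ is known in advance, and KP instances are solved for free. Nodes with one child add globally valid cuts on $r$ classes, also for free. A 1-tree may branch on class and item variables and use all the surrogate constraints of [10]. In particular, $T_1\le T_{\rm DF}$.

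### 2.3. Random instances

Each class has $k$ items, and the $n=mk$ pairs $(p_j,w_j)$ are independent copies of a pair $(p,w)$. We consider two distributions:

- **UC** (uncorrelated): $(p,w)$ is uniform on $[0,1]^2$.
- **SC** (strongly correlated): $w$ is uniform on $[0,1]$ and $p=w+0.1$.

For constants $e_1\in(0,1)$ and $e_2\ge0$, let

$$f_i=e_1\sum_{j\in K_i}p_j,\qquad s_i=e_2\sum_{j\in K_i}w_j,\qquad C=\gamma\sum_jw_j,$$

where $\gamma$ is independent of the items and uniform on a fixed interval $[\gamma_1,\gamma_2]$. Almost surely, the item ratios are distinct, and so are the $\rho_i$.

Put $X_\lambda=(p-\lambda w)^+-e_1p-\lambda e_2w$ and $g(\lambda)=\mathbb EX_\lambda$. Let $\lambda_0$ be the zero of $g$, and set

$$\mu=-g'(\lambda_0),\qquad\kappa=g''(\lambda_0),\qquad\sigma^2=\operatorname{Var}X_{\lambda_0},\qquad\alpha=\frac{\gamma}{2\mu}.$$

In UC, $g''(\lambda)=\frac13\min\{1,\lambda^{-3}\}$. Throughout the paper we assume:

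- **(A1)** $m\to\infty$ and $m\le k/\ln^2k$.
- **(A2)** $0<\gamma_1<\gamma_2<2\mu$.
- **(A3)** In SC, $1.2(1-e_1)/(1+e_2)<1.1$.

The relaxation will use about $\alpha m$ classes, and (A2) keeps $\alpha$ away from 0 and 1. Under (A3), $\lambda_0=1.2(1-e_1)/(1+e_2)$ lies below every item ratio, and $\mu=(1+e_2)/2$.

*Example 1.* Take $e_1=e_2=e$ and the capacity range $[0.4,0.6]$ of [6]. For SC, (A2) and (A3) hold whenever $e>1/23$, which includes the value $0.05$ used in Class 6 of [10]. For UC with $e\ge1/6$, we have $\mu^2=(1+e)^2/4-(1-e)/3$. So (A2) holds for UC when $e\ge0.2$, but it fails at $e=0.05$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $H$ for binary entropy in natural units. We also set

$$\xi(t)=\Phi^{-1}(1-t),\qquad \zeta=\xi(\alpha),\qquad L=\ln^2m,\qquad |y|=\sum_iy_i.$$

The symbols $o_P$, $O_P$ and $\Theta_P$ denote bounds in probability. For example, $X=\Theta_P(F)$ means that for each $\varepsilon>0$ there are $c,c'>0$ with $\Pr(cF\le X\le c'F)\ge1-\varepsilon$ for large $m$.

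## 3. The relaxation of a random instance

### 3.1. The cumulative items

Let $a_i=\mu\sqrt k\,(\rho_i-\lambda_0)/\sigma$ and $D_i=\sup_{\lambda\ge0}|W_i(\lambda)+kg'(\lambda)|$. Fix a compact interval $J\subset(0,\infty)$ with $\lambda_0$ in its interior. In SC, take $\max J<1.1$.

**Observation 1.** *We have $\mathbb ED_i^2=O(k)$, and $\Pr(a_i\in I)=O(|I|+k^{-5})$ for every interval $I$. With probability $1-o(1)$, the following statements hold with uniform error terms.*

*(a) For all $i$, both $D_i$ and $\sup_J|G_i-kg|$ are $O(\sqrt{k\ln k})$, and $a_i=O(\sqrt{\ln k})$.*

*(b) For all $i$ and all $\lambda,\lambda'\in J$,*
$$W_i(\lambda)-W_i(\lambda')=k\big(g'(\lambda')-g'(\lambda)\big)+o\big(k|\lambda'-\lambda|+k/m\big).$$

*(c) In UC, for some $\chi=O(\sqrt{\ln k/k})$, every class has an item in every axis-parallel square of side $\chi$ contained in $[0,1]^2$.*

*(d) We have $\sum_ia_i^2=O(m)$, and every bounded interval $I$ contains $m\int_I\varphi+o(m|I|+L)$ of the numbers $a_i$.*

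The proof is in the Appendix. We call the items *typical* if (a)–(d) hold.

### 3.2. The critical class

Assume that the items are typical, and relabel the classes so that $\rho_1>\dots>\rho_m$. By (d), $a_i=\xi(i/m)+o(1)$ uniformly for $i/m$ in compact subsets of $(0,1)$.

The greedy solution of LP1 has used the capacity $C_h=\sum_{i\le h}W_i(\rho_{h+1})$ when it reaches class $h+1$. Define $q$ by $C_q\le C<C_{q+1}$, and call class $q+1$ *critical*. Set

$$\theta=\frac{C-C_q}{\mu k},\qquad\lambda^*=\rho_{q+1},\qquad d_i=|G_i(\lambda^*)|,\qquad\delta=\frac{\sigma\sqrt k}{m\varphi(\zeta)}.$$

**Observation 2.** *We have $q=(\alpha+o(1))m$. Given typical items, each class is critical with probability $O(1/m)$, and $\theta$ is asymptotically uniform on $[0,1]$. There is $c_1>0$, and for each $\eta\in(0,\frac12]$ there is $c_\eta>0$, such that for large $m$*

$$d_i\ge c_1\delta\,(|i-q|-L)\quad\text{for all }i,\tag{2}$$

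$$\big|\,d_i/\delta-|i-q|\,\big|\le\eta|i-q|+L\quad\text{if }|i-q|\le c_\eta m.\tag{3}$$

*Proof.* By (a), $C_h=(1+o(1))h\mu k$ and $C=(\alpha+o(1))\mu n$. This gives the estimate for $q$.

For $h/m$ bounded away from 0 and 1, property (d) gives $a_{h+1}-a_{h+2}=o(L/m)$. Hence, by (a) and (b),

$$C_{h+1}-C_h=W_{h+1}(\rho_{h+2})+\sum_{i\le h}\big(W_i(\rho_{h+2})-W_i(\rho_{h+1})\big)=\mu k+o(k).$$

Given the items, $C$ is uniform on an interval of length $\Theta(mk)$. Both distributional claims follow.

Integrating $W_i$ between $\lambda^*$ and $\rho_i$ gives

$$G_i(\lambda^*)=(1+o(1))\,\sigma\sqrt k\,(a_i-a_{q+1}).\tag{4}$$

Apply (d) to the interval with endpoints $a_i$ and $a_{q+1}$, which contains $|i-q|+O(1)$ points. Boundedness of $\varphi$ gives (2), and its continuity at $\zeta$ gives (3). □

*From now on we fix $\varepsilon\in(0,\frac12)$ and assume that the items are typical and $\varepsilon\le\theta\le1-\varepsilon$.* Constants may depend on $\varepsilon$. The excluded event has probability $2\varepsilon+o(1)$ and $\varepsilon$ is arbitrary, so our asymptotic estimates hold in probability.

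Let $y^h$ be the indicator vector of $\{1,\dots,h\}$, and let $z_h$ be the best profit of a solution with $y=y^h$. For $y\in[0,1]^m$, put

$$d(y)=\sum_id_i|y_i-y_i^q|,\qquad W(y)=\sum_iy_iW_i(\lambda^*),\qquad U=\lambda^*C+\sum_{i\le q}d_i.$$

The function $d$ is affine on the cube. By (1), every feasible point of LP1 has profit at most $U-d(y)$.

Define $v(y)\in R$ by setting $x_j=y_i$ if $j\in K_i$ and $p_j>\lambda^*w_j$, and $x_j=0$ otherwise. This point has weight $W(y)$, and

$$\operatorname{profit}(v(y))=U-d(y)+\lambda^*(W(y)-C).\tag{5}$$

Starting from $y^q$, we can fill the knapsack by raising $y_{q+1}$, and $d_{q+1}=0$. So $U$ is the value of LP1. We write $\Delta=U-z^*$ for the integrality gap.

### 3.3. The integrality gap

**Observation 3.** *In UC, for each $h\in\{q,q+1\}$ there are numbers $V_h$ and $\nu_h=\Theta(k/m)$ with*

$$V_h=U-\big((h-q-\theta)^2+o(1)\big)\frac{\mu^2k}{2\alpha\kappa m},\qquad z_h\ge V_h-o(\sqrt k/m),$$

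*and with the following property. Let $b_i=c_0D_i/m$, for a suitable constant $c_0$. Let $(x,y)$ be feasible for LP1, with $|y|\le q$ if $h=q$ and $|y|\ge q+1$ if $h=q+1$. Then*

$$\operatorname{profit}(x,y)\le V_h-\nu_h\big||y|-h\big|+\sum_i(b_i-d_i)|y_i-y^h_i|.\tag{6}$$

*Proof.* The convex function $F_h(\lambda)=\lambda C+\sum_{i\le h}G_i(\lambda)$ has $F_h(\lambda^*)=U$. By (a) and (b), its right derivative at $\lambda^*+u/m$ is

$$k\big(\alpha\kappa u-(h-q-\theta)\mu+o(1)\big),$$

uniformly for bounded $u$. It is therefore minimized at a point

$$\lambda_h=\lambda^*+\frac{(h-q-\theta)\mu+o(1)}{\alpha\kappa m}.$$

Set $V_h=F_h(\lambda_h)$. Integrating the derivative gives the stated value.

To bound $z_h$, take the items of the first $h$ classes with $p_j>\lambda_hw_j$. At most one item has ratio $\lambda_h$, so the residual capacity $\bar c$ lies in $[0,1]$. The profit is $V_h-\lambda_h\bar c$. Let $t=\lceil\max J\rceil$, and consider the square

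$$\bar c/t-\chi\le w\le\bar c/t,\qquad\lambda_h(\bar c/t-\chi)-\chi\le p\le\lambda_h(\bar c/t-\chi).$$

Either $\bar c=O(\chi)$, or this square lies in $[0,1]^2$. In the latter case, (c) provides an item in it from each of the first $t$ classes. These items are not yet selected, fit together, and have total profit at least $\lambda_h\bar c-O(\chi)$. In both cases $z_h\ge V_h-O(\chi)$, and $\chi=o(\sqrt k/m)$ by (A1).

Finally, for a large enough constant $c_0$,

$$\big|G_i(\lambda_h)-G_i(\lambda^*)-k\big(g(\lambda_h)-g(\lambda^*)\big)\big|\le D_i|\lambda_h-\lambda^*|\le b_i.$$

The common shift $k(g(\lambda_h)-g(\lambda^*))$ is positive for $h=q$ and negative for $h=q+1$. Let $\nu_h$ be its absolute value. By (1), the profit is at most $V_h+\sum_i(y_i-y_i^h)G_i(\lambda_h)$. Since $(y_i-y_i^h)G_i(\lambda^*)=-d_i|y_i-y_i^h|$, inequality (6) follows. □

**Observation 4.** *In UC, let $A\to\infty$ with $A=o(\sqrt k)$. Outside an event of probability $o(1)$,*

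$$\Gamma:=\sum_i(b_i-d_i)^+\le A\sqrt k/m,$$

*and the set $Q=\{i:d_i\le b_i+2A\sqrt k/m\}$ has at most $A^2$ elements.*

*Proof.* Here we use the original labels, under which the classes are independent, and we do not restrict $\theta$. For typical items, a class $h$ is critical with conditional probability $O(1/m)$. When it is, (4) gives $d_i\ge\sigma\sqrt k|a_i-a_h|/2$.

For $h\ne i$, condition on class $i$. By Observation 1, the probability that $\sigma\sqrt k|a_i-a_h|/2\le t$ is $O(t/\sqrt k+k^{-5})$. Also $\mathbb Eb_i^2=O(k/m^2)$. Separating the terms $h=i$ and $h\ne i$, we obtain

$$\mathbb E[\Gamma\,\mathbf 1_{\rm typical}]=O\Big(\frac1m\Big)\Big(m\,\mathbb Eb_1+m^2\,\mathbb E\big[b_1^2/\sqrt k+b_1k^{-5}\big]\Big)=O(\sqrt k/m),$$

$$\mathbb E[|Q|\,\mathbf 1_{\rm typical}]=O\Big(\frac1m\Big)\big(m+m^2\cdot O(A/m)\big)=O(A).$$

Markov's inequality completes the proof. □

In UC, we add these two bounds to our standing assumptions. Let $\bar\theta=\min\{\theta,1-\theta\}$.

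**Theorem 1.** *Under (A1)–(A3),*

$$\Delta=(1+o_P(1))\frac{\bar\theta^2\mu^2k}{2\alpha\kappa m}\ \text{ in UC},\qquad\Delta=\Theta_P(k)\ \text{ in SC}.$$

*Proof.* In UC, (6) gives $\max_hz_h\le z^*\le\max_hV_h+\Gamma$, where $h\in\{q,q+1\}$. Observations 3 and 4 give the formula, and also

$$\max\{z_q,z_{q+1}\}=U-(1+o(1))\Delta.\tag{7}$$

For binary $y$, in either model, we can write

$$W(y)-C=(|y|-q)W_{q+1}(\lambda^*)-\theta\mu k+E(y),\qquad|E(y)|\le\sum_{i:\,y_i\ne y^q_i}|W_i(\lambda^*)-W_{q+1}(\lambda^*)|.\tag{8}$$

In SC, every item has ratio above $\lambda^*$, so

$$G_i(\lambda^*)=\frac{(1-e_1)k}{10}+\Big(\frac{1-e_1}{1+e_2}-\lambda^*\Big)W_i(\lambda^*).$$

The coefficient in parentheses tends to $-\lambda_0/6$, and $G_{q+1}(\lambda^*)=0$. Thus $E(y)=O(d(y))$, and (8) gives

$$|W(y)-C|\ge\varepsilon\mu k/2-O(d(y)).$$

Suppose a feasible solution omits items of total weight $t_1$ from its classes and leaves capacity $t_2$ unused. Its profit is at most

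$$U-d(y)-(1.1-\lambda^*)t_1-\lambda^*t_2.$$

Since $t_1+t_2\ge|W(y)-C|$, we get $\Delta=\Omega(k)$.

Conversely, $v(y^{q+1})$ has profit at least $U$ and exceeds the capacity by $O(k)$. It contains $\Omega(n)$ items of weight at least $1/4$, because each class has item weight $(\frac12+o(1))k$. Removing $O(k)$ of them gives

$$z_{q+1}\ge U-O(k).\tag{9}$$

Hence $\Delta=O(k)$. □

We measure the gap in units of $\delta$ by setting $N=\Delta/\delta$. Then $N=\Theta(\sqrt k)$ in UC and $N=\Theta(m\sqrt k)$ in SC.

## 4. From trees to sets of classes

### 4.1. Lower bounds

**Observation 5.** *There is a constant $c_2\in(0,1]$, equal to 1 in UC, with the following property. If $y,y'$ are binary, $d(y),d(y')<c_2\Delta$ and $|y|\le q<|y'|$, then no leaf of an $r$-tree contains both $v(y)$ and $v(y')$.*

*Proof.* In UC, suppose a binary vector with $d<\Delta$ differs from $y^q$ in $t$ positions. By (2), $c_1((t^2-1)/4-tL)\le N$, so $t=O(k^{1/4})$. By (a), its error term in (8) is $O(k^{3/4}\sqrt{\ln k})=o(k)$. In SC the error term is $O(c_2k)$, which is below $\varepsilon\mu k/2$ for small $c_2$.

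In both cases, (8) gives $W(y)<C<W(y')$. A convex region containing $v(y)$ and $v(y')$ therefore contains a point $v(y'')$ with $W(y'')=C$ and $d(y'')<\Delta$. By (5), its profit exceeds $z^*$. Since also $y\ne y'$, neither leaf condition holds. □

Part 2 below adapts the argument of [1] for Jeroslow's instance.

**Observation 6.**

1. *Let $\mathcal F$ be a family of $q$-element sets of classes, identified with their indicator vectors. Suppose that $d(S)<c_2\Delta$ and $d(S\cup\{i\})<c_2\Delta$ whenever $S,S'\in\mathcal F$ and $i\in S'\setminus S$. Then $T_1\ge|\mathcal F|$.*
2. *There is $c>0$ such that $T_r\ge2^{\lfloor c\min\{m,\sqrt N\}/r\rfloor}$ for all $r\ge1$.*

*Proof.* Suppose $(1+e_2)rk\le C$. Then every binary assignment to $r$ classes that satisfies the constraints of $R$ extends by zeros to a feasible solution. So the sets chosen at a node cover all binary points of $R$, including those that exceed the capacity.

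For part 1, every $v(S)$ therefore lies in some leaf. The regions of a 1-tree are products over the classes. A leaf containing $v(S)$ and $v(S')$, with $S\ne S'$, would also contain $v(S\cup\{i\})$ for $i\in S'\setminus S$. This contradicts Observation 5.

For part 2, put $\ell=\lfloor c\min\{m,\sqrt N\}\rfloor$. We may assume $r\le\ell$, so that $(1+e_2)rk\le C$ for small $c$. Let $Y$ consist of the binary vectors that agree with $y^q$ outside $\{q-\ell+1,\dots,q+\ell\}$. Since $L=o(\ell)$, inequality (3) with $\eta=\frac12$ gives $d(y)\le4\ell^2\delta<c_2\Delta$ on $Y$, for small $c$.

Route each $y\in Y$ from the root to a leaf, always taking the first child that contains $v(y)$. Each choice depends on at most $r$ coordinates of $y$. Call a node *splitting* if the vectors reaching it do not all take the same child. If $y'\in Y$ agrees with $y$ on the coordinates examined at the splitting nodes of the path of $y$, then $y'$ follows the same path.

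Suppose some such path has fewer than $\ell/r$ splitting nodes. Then at least $\ell+1$ of the $2\ell$ free coordinates are not examined at these nodes. Setting them all to 0 gives $|y|\le q$, and setting them all to 1 gives $|y|\ge q+1$. Both vectors reach the same leaf, which contradicts Observation 5. Hence every routed path has at least $\ell/r$ splitting nodes, and there are at least $2^{\ell/r}$ leaves. □

### 4.2. The depth-first scheme

Bounding an enumeration by the number of vectors of small reduced cost is the method of [7, 11]. For DF, we must also show that a good incumbent appears early.

**Observation 7.** *Apart from $O(m^2)$ nodes, the fixings at each internal node of DF form a prefix of a binary vector $y$ with $|y|=\alpha m+o(m)$ and $d(y)\le\Delta'$. Here $\Delta'=(1+o(1))\Delta$ in UC and $\Delta'=O(\Delta)$ in SC.*

*Proof.* For $h\le q$, the node $y_1=\dots=y_h=1$ has bound $U>z^*$. So DF descends directly to the node $y_1=\dots=y_{q+1}=1$.

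This node is feasible, because $s_i=(e_2/2+o(1))k$ and $\mu>e_2/2$. Its fixed classes, with their items of ratio above $\lambda^*$, already exceed the capacity. All other classes have $\rho_i<\lambda^*$, so the relaxation has $y=y^{q+1}$. From then on the incumbent is at least $z_{q+1}$. In SC, this is $U-O(\Delta)$ by (9).

In UC, (6) shows that a node with at least $q+2$ classes fixed to 1 has bound at most $V_{q+1}-\nu_{q+1}+\Gamma<z_{q+1}$. The subtree of $y_1=\dots=y_q=1$ thus has $O(m^2)$ nodes. Once it has been explored, the incumbent is also at least $z_q$, and (7) applies.

In both models, every later internal node has bound above $U-\Delta'$. An optimal vertex $(x,y)$ of its relaxation thus has $d(y)\le\Delta'$. This vertex lies on an edge of $R$, so at most one $y_i$ is fractional. Rounding that coordinate to $y_i^q$ does not increase $d$.

It remains to estimate $|y|$. We have $U-\Delta'=\lambda_0C+o(n)$. Applying (1) at $\lambda_0+u\in J$ and using (a) gives

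$$0\le u\alpha\mu+g(\lambda_0+u)\,|y|/m+o(1).$$

Since $g(\lambda_0+u)=-\mu u+O(u^2)$, taking small $u$ of both signs gives $|y|/m=\alpha+o(1)$. □

### 4.3. Counting

Let $Z(t)$ be the number of binary vectors with $d(y)\le t\delta$.

**Observation 8.** *For $t\ge1$, we have $\ln Z(t)=O(\sqrt t+L)$. If $L=o(\sqrt t)$ and $\sqrt t=o(m)$, then $\ln Z(t)\le(1+o(1))\pi\sqrt{2t/3}$.*

*Proof.* For $\beta=\pi/\sqrt{6t}$, we have

$$\ln Z(t)\le\beta t+\sum_i\ln(1+e^{-\beta d_i/\delta}).$$

By (3), the indices with $|i-q|\le c_\eta m$ contribute at most

$$O(L)+2\int_0^\infty\ln(1+e^{-\beta(1-\eta)u})\,du=O(L)+\frac{\pi^2}{6\beta(1-\eta)}.$$

By (2), the other indices contribute $O(1+\beta^{-1}e^{-\beta c_1c_\eta m/2})$. Taking $\eta=\frac12$ proves the first claim. In the second case $\beta m\to\infty$, and we let $\eta\to0$. □

When $m$ is small, classes far from the critical one also matter. For $t\ge0$, define

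$$\Psi_\alpha(t)=\sup\Big\{\int_0^1H(u):\ u:[0,1]\to[0,1]\text{ measurable},\ \int_0^1u=\alpha,\ \int_0^1\xi u\ge\varphi(\zeta)-t\Big\}.$$

The function $u=\mathbf 1_{[0,\alpha]}$ is always admissible, because $\int_0^\alpha\xi=\varphi(\zeta)$. Thus $\Psi_\alpha$ is nonnegative, and it is nondecreasing and concave. Taking $u\equiv\alpha$ shows that $\Psi_\alpha(t)=H(\alpha)$ for $t\ge\varphi(\zeta)$.

**Observation 9.** *Let $t$ be bounded away from zero. The number of binary vectors with $d(y)\le t\sigma m\sqrt k$ and $|y|=q$ is $\exp((1+o(1))m\Psi_\alpha(t))$. The same upper bound holds if we only require $|y|=\alpha m+o(m)$.*

*Proof.* By (4), the step function $s\mapsto G_{\lceil ms\rceil}(\lambda^*)/(\sigma\sqrt k)$ differs from $\xi-\zeta$ by $o(1)$ on compact subsets of $(0,1)$. It is bounded in mean square by (d), so the integral of the absolute difference is also $o(1)$. Put $u_y(s)=y_{\lceil ms\rceil}$. For $|y|=\alpha m+o(m)$, we get

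$$\frac{d(y)}{\sigma m\sqrt k}=\varphi(\zeta)-\int_0^1\xi u_y+o(1).\tag{10}$$

Fix $\eta\in(0,\frac12)$, and divide the classes into $B$ consecutive blocks of almost equal size. Since $\xi$ is integrable, we can choose a constant $B$ such that averaging any $u:[0,1]\to[0,1]$ over the blocks changes $\int\xi u$ by at most $\eta t$. There are at most $(m+1)^B$ block averages $\bar u$ of binary vectors. By Stirling's formula, each arises from $\exp(m\int H(\bar u)+o(m))$ vectors.

For the upper bound, change $\bar u_y$ uniformly by $o(1)$ so that its integral is $\alpha$. By (10), the result is admissible for $\Psi_\alpha((1+2\eta)t)$.

For the lower bound, take a nearly optimal function for $\Psi_\alpha((1-2\eta)t)$. Average it over the blocks, which does not decrease its entropy. Then adjust the block sums by $o(m)$ to integers with total $q$. By (10), every vector with these block sums is counted.

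By concavity and nonnegativity, both values $\Psi_\alpha((1\pm2\eta)t)$ are within $2\eta\Psi_\alpha(t)$ of $\Psi_\alpha(t)$, which is bounded away from zero. Let $\eta\to0$. □

## 5. The size of the smallest tree

**Theorem 2.** *Assume (A1)–(A3), and let*

$$\Lambda=\min\{m,k^{1/4}\}\ \text{ in UC},\qquad\Lambda=\min\{m,(mn)^{1/4}\}\ \text{ in SC}.$$

*Then $\ln T_1$ and $\ln T_{\rm DF}$ are both $\Theta_P(\Lambda)$. Moreover, for each $\varepsilon>0$ there is $c>0$ such that, for large $m$ and with probability at least $1-\varepsilon$,*

$$T_r\ge2^{\lfloor c\Lambda/r\rfloor}\quad\text{for all }r\ge1.$$

*Proof.* By Theorem 1, $\min\{m,\sqrt N\}=\Theta(\Lambda)$. The lower bounds are then part 2 of Observation 6. By Observation 7, $T_{\rm DF}\le O(m^2)+2mZ(O(N))$. Observation 8, together with $Z\le2^m$ and $L=o(\Lambda)$, gives $\ln T_{\rm DF}=O(\Lambda)$. □

**Theorem 3.** *Assume (A1)–(A3), and let $T$ denote either $T_1$ or $T_{\rm DF}$.*

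1. *In UC, if $m=O(k^{1/4})$, then*
$$\ln T=(1+o_P(1))\;m\,\Psi_\alpha\!\Big(\frac{\bar\theta^2\mu^2}{2\alpha\kappa\sigma}\cdot\frac{\sqrt k}{m^2}\Big).$$
2. *In UC, if $m/k^{1/4}\to\infty$, then*
$$\ln T=(1+o_P(1))\;\pi\bar\theta\mu\sqrt{\frac{\varphi(\zeta)}{3\alpha\kappa\sigma}}\;k^{1/4}.$$
3. *In SC, if $m=o(\sqrt k)$, then $\ln T=(1+o_P(1))\,mH(\alpha)$.*

*In particular, in UC, $\ln T_{\rm DF}/\ln T_1\to1$ in probability throughout the range (A1).*

*Proof.* *Part 1.* Let $t=\Delta/(\sigma m\sqrt k)$. By Theorem 1, $t$ is bounded away from zero and is asymptotic to the stated argument of $\Psi_\alpha$. By concavity, a factor $1+o(1)$ in the argument changes $\Psi_\alpha$ by a factor $1+o(1)$. Observations 7 and 9 now give the upper bound.

For the lower bound, fix $\eta\in(0,1)$, and let $\mathcal F$ consist of the $q$-element sets with $d(S)\le(1-\eta)\Delta$. We have $\max_id_i=O(\sqrt{k\ln k})=o(\Delta)$, so part 1 of Observation 6 applies. Count $\mathcal F$ by Observation 9, and let $\eta\to0$.

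*Part 2.* Theorem 1 gives

$$N=(1+o(1))\frac{\bar\theta^2\mu^2\varphi(\zeta)}{2\alpha\kappa\sigma}\sqrt k.$$

The claim is therefore $\ln T=(1+o(1))\pi\sqrt{2N/3}$. The upper bound follows from Observations 7 and 8.

For the lower bound, fix $\eta\in(0,\frac12)$ and put $M=\lfloor(1-2\eta)N/2\rfloor$. Choose an integer $B$ with $\sqrt N=o(B)$ and $B=o(\min\{m,N\})$. By the Hardy–Ramanujan formula for partitions into distinct parts [12], there are $\exp((1+o(1))\pi\sqrt{M/3})$ sets of positive integers with sum at most $M$.

In any such set, the number $s$ of elements above $B$ is at most $M/B=o(\sqrt M)$. For $s\ge1$, these elements can be chosen in at most

$$\binom Ms\Big/s!\le(e^2M/s^2)^s=e^{o(\sqrt M)}$$

ways. So the same asymptotic count holds for subsets of $\{1,\dots,B\}$. It still holds for the family $\mathcal P$ of those that have the most common cardinality, which is at most $\sqrt{2M}$.

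For each pair $P,P'\in\mathcal P$, put into $\mathcal F$ the $q$-element set

$$S=\big(\{1,\dots,q\}\setminus\{q+1-j:j\in P\}\big)\cup\{q+j:j\in P'\}.$$

By (3), whenever $|i-q|\le B$,

$$d(S)+d_i\le\delta\big(2(1+\eta)M+O(L\sqrt N+B)\big)\le(1-\eta+o(1))\Delta.$$

Part 1 of Observation 6 gives

$$\ln T_1\ge2\ln|\mathcal P|=(1+o(1))\pi\sqrt{2(1-2\eta)N/3}.$$

Let $\eta\to0$.

*Part 3.* By (4) and (d), $\sum_id_i=O(m\sqrt k)=o(\Delta)$. Part 1 of Observation 6 thus applies to all $q$-element sets, and $T_1\ge\binom mq$. The condition $|y|=\alpha m+o(m)$ in Observation 7 gives the matching upper bound.

The last assertion follows because every subsequence of pairs $(m,k)$ has a further subsequence covered by part 1 or part 2. □

Suppose $m=o(n^{1/5})$ in UC, or $m=o(n^{1/3})$ in SC. Then Theorem 3 says that the best 1-tree has, to first order, the same exponent as a list of all $\binom mq$ sets of $q$ classes.

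## 6. Branching on the number of classes

The dependence on $r$ in Theorem 2 cannot be dropped. The following variant of DF borrows from [6] the idea of constraining $|y|$, and it uses no parameter of the distribution.

1. Solve LP1 to obtain $q$.
2. Solve two KP instances to obtain the incumbent $\max\{z_q,z_{q+1}\}$.
3. Run DF twice, adding $|y|\le q$ to every relaxation in the first run and $|y|\ge q+1$ in the second.

**Theorem 4.** *In UC, under (A1) and (A2), this exact algorithm explores $O_P(m)$ nodes.*

*Proof.* Let $h=q$ in the first run and $h=q+1$ in the second. Suppose a node fixes $y_i\ne y_i^h$ for some $i\notin Q$. By (6) and Observation 4, its bound is at most

$$V_h+\Gamma-2A\sqrt k/m\le V_h-A\sqrt k/m<z_h.$$

The node is therefore discarded. Each run has at most $2^{|Q|}$ internal nodes at each depth, so the total number of nodes is at most $4m2^{A^2}+3$. This holds with probability $1-o(1)$ however slowly $A$ tends to infinity, which is equivalent to the claim. □

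## 7. Conclusions

On the random instances studied here, the difficulty of enumeration comes from the similarity of large classes. It persists with an optimal incumbent, the column generation bound, and all valid cuts on a bounded number of classes. For uncorrelated items, the scheme of [10] already has the best leading exponent among single-class trees. At $m=\Theta(n^{1/5})$, all such trees have size $\exp\Omega(n^{1/5})$ in probability, while one dense disjunction leaves $O(n^{1/5})$ nodes. These are statements about node counts for continuous data, and they do not bound the running time of dynamic programming on small integers.

**Future lines of research.** For strongly correlated items, we have not determined the leading constant beyond $m=o(\sqrt k)$, nor proved an analogue of Theorem 4. The exact dependence of $T_r$ on $r$ is also open.

## References

[1] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization II. arXiv:2011.05474.

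[2] S. G. Bobkov and F. Götze. Berry–Esseen bounds in local limit theorems. arXiv:2407.20744.

[3] S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[4] K. Chebil and M. Khemakhem. A dynamic programming algorithm for the knapsack problem with setup. *Computers & Operations Research*, 64:40–50, 2015.

[5] V. Chvátal. Hard knapsack problems. *Operations Research*, 28(6):1402–1411, 1980.

[6] F. Della Croce, F. Salassa, and R. Scatamacchia. An exact approach for the 0–1 knapsack problem with setups. *Computers & Operations Research*, 80:61–67, 2017.

[7] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[8] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

[9] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383.

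[10] F. Furini, M. Monaci, and E. Traversi. Exact approaches for the knapsack problem with setups. *Computers & Operations Research*, 90:208–220, 2018.

[11] A. V. Goldberg and A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. *Proceedings of STOC*, 359–368, 1984.

[12] G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, 17:75–115, 1918.

[13] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

[14] B. Krishnamoorthy and G. Pataki. Column basis reduction, and decomposable knapsack problems. arXiv:0807.1317.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[16] U. Pferschy and R. Scatamacchia. Improved dynamic programming and approximation results for the knapsack problem with setups. *International Transactions in Operational Research*, 25(2):667–682, 2018.

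[17] Y. Yang and R. Bulfin. An exact algorithm for the knapsack problem with setup. *International Journal of Operational Research*, 5(3):280–291, 2009.

## Appendix: Proof of Observation 1

We first show that a given class satisfies (a)–(c) with probability $1-O(k^{-10})$. A union bound then covers all classes.

**Property (a).** For $u\in[0,1]$, let $F_u$ be the supremum over $\lambda\ge0$ of the absolute deviation of

$$|\{j\in K_i:w_j>u,\ p_j>\lambda w_j\}|$$

from its mean. The Dvoretzky–Kiefer–Wolfowitz inequality [15], applied to the variables $(p_j/w_j)\mathbf 1_{w_j>u}$, gives $\Pr(F_u>t)\le2e^{-2t^2/k}$. Hence $\mathbb Ee^{F_u^2/k}\le3$.

Since $w_j=\int_0^1\mathbf 1_{w_j>u}\,du$, we have $D_i\le(1+e_2)\int_0^1F_u\,du$. By Jensen's inequality,

$$\mathbb E\exp\frac{D_i^2}{(1+e_2)^2k}\le3.$$

This gives both bounds on $D_i$. Hoeffding's inequality gives $G_i(\lambda_0)=O(\sqrt{k\ln k})$ with the required probability. Integrating $W_i+kg'$ extends this bound to $G_i-kg$ on $J$. Since $g'(\lambda_0)<0$, it follows that $\rho_i-\lambda_0=O(\sqrt{\ln k/k})$.

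**Property (b).** In SC, both $W_i$ and $g'$ are constant on $J$. In UC, divide $J$ into equal cells of length $\Theta(\ln^{3/2}k/k)$. The items of the class with ratio in a given cell have expected total weight $\Theta(\ln^{3/2}k)$.

By Chernoff's bound, the relative error of this weight exceeds $\ln^{-1/8}k$ with probability $\exp(-\Omega(\ln^{5/4}k))$. Take a union bound over the cells, and sum over those between $\lambda$ and $\lambda'$. The two end cells contribute $O(\ln^{3/2}k)=o(k/m)$.

**Property (c).** Divide $[0,1]^2$ into equal square cells with side between $\chi/4$ and $\chi/2$. Every square of side $\chi$ contains a cell, and each cell is empty with probability at most $e^{-k\chi^2/16}$. It suffices to take $\chi$ to be a large constant times $\sqrt{\ln k/k}$.

**The distribution of $a_i$.** We use the following case of [2, Theorem 1.1]. Take $k$ independent copies of a variable with mean 0, variance 1, third absolute moment $\beta_3$ and density at most $M$. Their sum divided by $\sqrt k$ has a density that differs from $\varphi$ uniformly by $O(M^2\beta_3/\sqrt k)$.

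The variables $X_\lambda$ are bounded and have uniformly bounded densities for $\lambda$ near $\lambda_0$. In UC, given $w$, the variable $X_\lambda$ is piecewise linear in $p$ with slopes $-e_1$ and $1-e_1$. In SC, it is affine in $w$ with slope close to $-0.2(1-e_1)$.

We claim that, uniformly over bounded intervals with $|I|\ge k^{-5}$,

$$\Pr(a_i\in I)=\int_I\varphi+o(|I|).\tag{11}$$

By additivity, it suffices to treat $I=(t,t+h]$ with $k^{-5}\le h\le2k^{-5}$. If $|t|$ exceeds a large constant times $\sqrt{\ln k}$, then the probability is $O(k^{-10})$ by (a), and the integral is $o(h)$.

Otherwise, let $\lambda<\lambda'$ be the ratios corresponding to $t$ and $t+h$. The event $a_i\in I$ is

$$0<G_i(\lambda)\le\int_\lambda^{\lambda'}W_i.$$

By (a), the integral is $(1+o(1))\sigma\sqrt k\,h$ outside an event of probability $O(k^{-10})=o(h)$. The variable $G_i(\lambda)/(\sigma\sqrt k)$ has mean $-t+O(\ln k/\sqrt k)$ and variance $1+o(1)$. By the local limit theorem, its density on $[0,2h]$ is $\varphi(t)+o(1)$. This proves (11), which also gives $\Pr(a_i\in I)=O(|I|+k^{-5})$ for every interval.

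**Property (d).** Divide the line into intervals that have equal probability $\Theta(\ln^{3/2}m/m)$ under the law of $a_i$. By Chernoff's bound and a union bound, with probability $1-o(1)$ all their counts have relative error at most $\ln^{-1/8}m$. Every interval $I$ then contains

$$(1+o(1))\,m\Pr(a_1\in I)+O(\ln^{3/2}m)$$

points. The counting assertion follows from (11), after enlarging $I$ to length $k^{-5}$ if necessary.

Finally, (a) gives $\sigma\sqrt k\,|a_i|\le2|G_i(\lambda_0)|$. The independent variables $G_i(\lambda_0)^2$ have mean $\sigma^2k$ and variance $O(k^2)$. By Chebyshev's inequality, $\sum_ia_i^2=O(m)$ with probability $1-o(1)$. □
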